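# Tight bounds on the number of charging paths in the electric vehicle routing problem with nonlinear charging functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-based models for the electric vehicle routing problem with nonlinear charging functions (E-VRP-NL) list the sequences of charging stations that a vehicle may visit between two customers. Froger, Mendoza, Jabali and Laporte shorten these lists by a pairwise dominance rule, which comes with no bound on the number of surviving paths. We determine, up to a constant factor, how many paths are needed in the worst case. We keep their assumptions: charging functions are concave and piecewise linear, and driving times and energy consumptions satisfy the triangular inequality. For $m$ stations and $K$ distinct charging rates, we give a new dominance rule that keeps at most $2m^2K^2$ paths between two nodes and preserves a fastest path for every initial and final state of charge. These paths can be computed with polynomially many arithmetic operations. The order $m^2K^2$ is best possible for all $m\ge4$ and $K\ge1$. In contrast, pairwise dominance can keep $2^{m-2}$ paths when $K=1$, and $\Omega(m^3)$ paths when $K=2$ even if ties are broken. For positive service times, we also derive an exact model of polynomial size. Leaving preprocessing aside, its linear relaxation is at least as strong as those of their path-based model and of their arc-based model with sufficiently many station copies.

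# 1 Introduction

A route for an electric vehicle (EV) must specify where the vehicle recharges and how much. These decisions interact, because the charging rate depends both on the charging station (CS) and on the state of charge (SoC) of the battery. Montoya et al. (2017) captured this dependence in the E-VRP-NL, where each CS has a concave piecewise linear charging function and partial charging is allowed.

One way of modeling repeated visits to CSs is to enumerate beforehand the sequences of CSs that may be visited between two customers. We call them CS paths (CSPs). Andelmin and Bartolini (2017) used such paths for vehicles that always refuel completely, and Roberti and Wen (2016) used them for the electric traveling salesman problem with time windows. Froger et al. (2019) carried the idea over to the E-VRP-NL, where the best CSP depends on the unknown SoC at both of its ends. Their Proposition 4.1 gives sufficient conditions under which one path, with prescribed charging decisions, dominates another over a range of initial SoCs. The rule is effective on benchmark instances, but they do not bound the number of paths it leaves. They also show, in their Proposition 3.1, that among models with CS copies arc-based tracking gives a relaxation at least as tight as node-based tracking. Monteiro and Martinelli (2025) adapted these formulations to location-routing, using all sequences of distinct CSs up to a given length. Nafstad et al. (2025) treated nonlinear charging inside the pricing problem of a branch-price-and-cut algorithm.

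More is known when the initial and final SoCs are fixed. Khuller et al. (2011) showed for the gas station problem that polynomially many fuel levels suffice. Zündorf (2014) and Baum et al. (2019) identified the levels at which it can pay to stop charging under nonlinear functions. Pulyassary et al. (2023) obtained a polynomial-size network of charge levels for piecewise linear functions. These results imply a polynomial bound on the number of CSPs needed, although we have not seen it stated: one keeps a shortest path from each possible state at the first CS to each possible state at the last one. With $m$ CSs and $K$ charging rates this gives $O(m^3K(m+K))$ paths, which is $O(m^4)$ for a fixed set of technologies. We know of no better upper bound and of no matching lower bound.

This paper makes three contributions. First, we introduce a dominance rule that sorts paths into classes and keeps one path per class. It retains at most $2m^2K^2$ CSPs, hence $O(m^2)$ for a fixed set of technologies, and it yields an exact formula for the minimum travel time as a function of the two SoCs (Theorem 3.1). Second, we prove that the order $m^2K^2$ cannot be reduced by any rule that preserves a fastest path for all initial and final SoCs (Theorem 4.1), and that pairwise dominance does not attain it (Proposition 4.1). Third, we use the formula to build a polynomial-size model, and we compare its relaxation with those of Froger et al. (Proposition 5.1).

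Section 2 states the problem. Section 3 develops the dominance rule and Section 4 gives the lower bounds. Section 5 presents the model and Section 6 concludes. Proofs and examples are gathered in the appendices.

# 2 The electric vehicle routing problem with nonlinear charging functions

An instance consists of a depot $0$, a set $I$ of customers with service times $g_i$, and a set $F$ of $m\ge1$ CSs. Driving from $u$ to $v$ takes time $t_{uv}\ge0$ and uses energy $e_{uv}\ge0$. Both quantities vanish when $u=v$ and satisfy the triangular inequality. They need not be symmetric or proportional. Any number of EVs with battery capacity $Q$ may leave the depot, fully charged. Every customer must be served once, the SoC must stay in $[0,Q]$, and every EV must be back within time $T_{max}$. The total driving and charging time is minimized.

We describe CS $u$ by the inverse $T_u$ of its charging function, so that charging from $a$ to $d$ takes time $T_u(d)-T_u(a)$. The function $T_u$ is strictly increasing, convex and piecewise linear on $[0,Q]$. We call its slopes *unit times*; they are the reciprocals of the charging rates. Let $K$ be the number of distinct unit times in the whole instance. Each $T_u$ then has at most $K+1$ breakpoints, counting $0$ and $Q$.

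Fix two distinct nodes $i,j\in I\cup\{0\}$. A *CSP* is a sequence $p=(i,u_1,\dots,u_k,j)$ with $k\ge0$ and $u_l\in F$. A CS may occur more than once, as in Appendix C of Froger et al. (2019). The CSP with $k=0$ is *direct*. Given $q,r\in[0,Q]$, a *plan* for $(q,r)$ on $p$ consists of arrival SoCs $a_l$ and departure SoCs $d_l$ such that

$$a_1=q-e_{iu_1},\qquad a_{l+1}=d_l-e_{u_lu_{l+1}},\qquad 0\le a_l\le d_l\le Q,\qquad d_k-e_{u_kj}\ge r.$$

On the direct CSP we only require $q-e_{ij}\ge r$. The *duration* of a plan is its driving time plus its charging time. Let $f_p(q,r)$ be the least duration of a plan on $p$, or $\infty$ if there is none, and let $f=\inf_pf_p$.

**Definition 2.1.** *A finite set $\mathcal P$ of CSPs is complete if $\min_{p\in\mathcal P}f_p(q,r)=f(q,r)$ for all $q,r\in[0,Q]$.*

We often use the fact that surplus energy is harmless. An EV that reaches some node of a plan with extra energy can finish in no more time, by leaving each remaining CS $u_l$ with the larger of $d_l$ and its arrival SoC. In particular, restricting every pair of nodes to a complete set preserves the optimal value of the E-VRP-NL.

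The direct CSP is optimal whenever it is feasible. It therefore remains to study

$$R=\{(q,r)\in[0,Q]^2:\ r>q-e_{ij}\}.$$

# 3 Dominated paths

## 3.1 Irreducible recharging paths

A plan is *minimal* if it is optimal and has the fewest CS visits among optimal plans. Put $\bar k=m(K+1)+1$. The next lemma is a form of the known structure of optimal charging (Khuller et al., 2011; Zündorf, 2014; Pulyassary et al., 2023). We prove it because we need to control the number of visits.

**Lemma 3.1.** *Let $(q,r)\in R$ and $f(q,r)<\infty$.*

1. *Optimal plans exist, and each of them reaches $j$ with SoC exactly $r$.*
2. *A minimal plan has at most $\bar k$ visits, charges a positive amount at each of them, and never visits the same CS twice in succession.*
3. *In some minimal plan, for every $l<k$, either $d_l$ is a breakpoint of $T_{u_l}$ or $a_{l+1}=0$.*

*Moreover, $f$ is lower semicontinuous on $[0,Q]^2$.*

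*Proof.* See Appendix A. ☐

Following Froger et al. (2019), a *recharging path* (RP) is a CSP with $k\ge1$ together with the departure SoCs $d_1,\dots,d_{k-1}$ of a plan. It determines $a_2,\dots,a_k$ and leaves $a_1$ and $d_k$ open. When an RP is fixed, we abbreviate the subscript $u_l$ to $l$. Define

$$\sigma_1=0,\qquad \sigma_{l+1}=\sigma_l+T_l(d_l)+t_{l,l+1}-T_{l+1}(a_{l+1}),$$

$$P_l(q)=t_{il}-T_l(q-e_{il})-\sigma_l,\qquad S_l(r)=\sigma_l+T_l(r+e_{lj})+t_{lj}.$$

The function $P_l$ is concave and $S_l$ is convex.

For $l\le l'$, the *shortcut* $(l,l')$ drives from $i$ straight to $u_l$, follows the RP up to $u_{l'}$, charges there to $r+e_{l'j}$, and drives to $j$. Whenever this is a plan for $(q,r)$, its duration telescopes to

$$P_l(q)+S_{l'}(r).\tag{1}$$

The shortcut $(1,k)$ is the RP itself.

**Definition 3.1.** *An RP is irreducible at $(q,r)\in R$ if the values $a_1=q-e_{i1}$ and $d_k=r+e_{kj}$ complete it to a plan with $a_1<d_1$ and $a_k<d_k$, and if*

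$$P_l(q)>P_1(q)\quad\text{for all } l>1 \text{ with } e_{il}\le q,\tag{2}$$

$$S_l(r)>S_k(r)\quad\text{for all } l<k \text{ with } r+e_{lj}\le Q.\tag{3}$$

**Lemma 3.2.** *The RP of a minimal plan for $(q,r)\in R$ is irreducible at $(q,r)$.*

*Proof.* See Appendix A. ☐

## 3.2 A dominance rule based on signatures

For a unit time $\beta$ and a CS $v$, let $[b_v^-(\beta),b_v^+(\beta)]$ be the set of minimizers of $T_v(z)-\beta z$ over $[0,Q]$. Define the counts

$$\mu(q)=|\{v\in F: e_{iv}\le q\}|,$$

$$\nu_\beta(r)=|\{v\in F: b_v^-(\beta)<r+e_{vj}\}|+|\{v\in F: b_v^+(\beta)<r+e_{vj}\}|.$$

**Definition 3.2.** *Let an RP be irreducible at $(q,r)$. Let $\alpha$ be the right derivative of $T_1$ at $a_1$, and let $\beta$ be the left derivative of $T_k$ at $d_k$. The signature and the intercept of the RP at $(q,r)$ are*

$$s=(\alpha,\beta,\mu(q),\nu_\beta(r)),\qquad c=P_1(q)+S_k(r)+\alpha q-\beta r.$$

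*The cell $C_s$ is the set of points $(q',r')\in R$ with $\mu(q')=\mu(q)$ and $\nu_\beta(r')=\nu_\beta(r)$.*

The first CS is counted in $\mu(q)$. The last CS is counted in the first term of $\nu_\beta(r)$ and not in the second. Hence $1\le\mu\le m$ and $1\le\nu\le2m-1$, and there are at most $m(2m-1)K^2$ signatures.

**Proposition 3.1.** *Let an RP on the CSP $p$ be irreducible at some point, with signature $s=(\alpha,\beta,\mu,\nu)$ and intercept $c$. Then every $(q',r')\in C_s$ satisfies*

$$f_p(q',r')\le c-\alpha q'+\beta r'\qquad\text{or}\qquad f(q',r')<c-\alpha q'+\beta r'.$$

*Proof.* See Appendix A. ☐

This is our dominance rule: among irreducible RPs with the same signature, one of least intercept suffices. At a point where another RP has that signature, either the retained CSP is at least as fast or the other RP is not optimal.

Froger et al. (2019) observed that the initial SoC acts only through the first CS, and that leading CSs can be skipped once this SoC is large enough. The new point is that, throughout a cell and at both ends of the path, the shortcut that takes over lies strictly below one fixed affine function. Different shortcuts are used at different points, so a discarded RP need not be dominated by any single RP.

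## 3.3 Computing a complete set of paths

We generate candidates from a network of charge levels of the kind used by Khuller et al. (2011) and Pulyassary et al. (2023). A *hop* is a triple $(u,d,w)$, where $u\ne w$ are CSs, $e_{uw}\le d\le Q$, and $d$ is a breakpoint of $T_u$ or equals $e_{uw}$. Let $H$ be the digraph on the hops that has an arc from $(u,d,w)$ to $(w,d',w')$ whenever $d-e_{uw}<d'$. This arc has the positive length $T_w(d')-T_w(d-e_{uw})+t_{ww'}$. A walk through $k-1$ hops describes an RP with $k$ visits.

---

**Algorithm 1:** CompleteSet$(i,j)$

1. Take as candidates the $m$ RPs with a single visit.
2. For each ordered pair of hops, possibly equal, that are joined by a walk in $H$, find a shortest such walk with the fewest arcs. Add its RP to the candidates if it has at most $\bar k$ visits.
3. For each candidate, list the signatures and intercepts that it has at the points where it is irreducible.
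4. For each listed signature $s$, store the least intercept $c_s$ and the CSP $p_s$ of one candidate attaining it.
5. Return the set $\Sigma$ of listed signatures and the pairs $(p_s,c_s)$.

---

For $s=(\alpha_s,\beta_s,\mu_s,\nu_s)\in\Sigma$, write $L_s(q,r)=c_s-\alpha_sq+\beta_sr$.

**Theorem 3.1.** *Algorithm 1 can be run with $O(m^6K^5)$ arithmetic operations and comparisons. The CSPs $p_s$, $s\in\Sigma$, together with the direct CSP, form a complete set of at most $2m^2K^2$ paths. Moreover, for all $(q,r)\in R$,*

$$f(q,r)=\min\{L_s(q,r):\ s\in\Sigma,\ (q,r)\in C_s\},\tag{4}$$

*where the minimum has at most $K^2$ terms and equals $\infty$ if it has none.*

*Proof.* See Appendix A. ☐

Formula (4) gives a necessary and sufficient test for the optimality of any plan. The bound depends on the charging functions only through the number of rates, so rounding extends it to general concave charging curves.

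**Corollary 3.1.** *Suppose that the $T_u$ are convex, not necessarily piecewise linear, with all difference quotients in $[\rho_0,\rho\rho_0]$, where $\rho_0>0$. For every $\varepsilon>0$ there is a set $\mathcal P$ of at most $2m^2(\lceil\log_{1+\varepsilon}\rho\rceil+1)^2$ CSPs such that $\min_{p\in\mathcal P}f_p\le(1+\varepsilon)f$ on $[0,Q]^2$.*

*Proof.* Round the derivative of each $T_u$ up to the nearest number $\rho_0(1+\varepsilon)^h$ with $h$ an integer. The resulting functions are convex and piecewise linear, with at most $\lceil\log_{1+\varepsilon}\rho\rceil+1$ unit times. The plans are unchanged, and each duration is multiplied by a factor in $[1,1+\varepsilon]$. Apply Theorem 3.1 to the rounded instance. ☐

# 4 Lower bounds on the number of paths

Let $N(m,K)$ be the largest size of a smallest complete set, over all pairs of nodes in instances with at most $m$ CSs and at most $K$ rates.

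**Theorem 4.1.** *Let $n\ge1$.*

1. *For every $K\ge1$ there is an instance with $2(n+K-1)$ CSs and $K$ rates in which every complete set between two given nodes has at least $n^2K^2$ CSPs. Its charging functions are linear, and $t=e$ is the distance in a tree.*
2. *For every $K\ge2$ there is an instance with $4n$ CSs, four charging functions and $K$ rates in which every complete set between two given nodes has at least $n^2(K-1)^2$ CSPs.*

*Consequently, $N(m,K)=\Theta(m^2K^2)$, uniformly over $m\ge4$ and $K\ge1$.*

*Proof.* The instances are given in Appendix B. For the last assertion, combine Theorem 3.1 with part 1 when $K=1$ and with part 2 when $K\ge2$. ☐

With linear charging functions we have $K\le m$. Part 1 with $n=K=\lfloor m/4\rfloor$ thus shows that the worst case for linear functions with unrestricted rates is $\Theta(m^4)$.

We now turn to pairwise dominance. For a fixed $q$, the *profile* of an RP maps $r$ to the least duration of a plan for $(q,r)$ that follows the RP. In Definitions 4.2 and 4.3 of Froger et al. (2019), one RP dominates another for $q$ if its profile is nowhere larger and somewhere smaller. A CSP is non-dominated if one of its RPs is undominated for some $q$. Their Proposition 4.1 certifies this kind of dominance, so it cannot remove a non-dominated CSP.

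**Proposition 4.1.**

1. *For every $m\ge2$ there is an instance with $m$ CSs and one rate that has at least $2^{m-2}$ non-dominated CSPs between two given nodes.*
2. *For every $n\ge1$ there is an instance with $m=3n$ CSs and two rates that contains $n^3$ RPs, with pairwise different sets of CSs, having the following property. For each of them there is an initial SoC at which every RP with a nowhere larger profile visits the same set of CSs.*

*Proof.* See Appendix C. ☐

The first example is due to ties. The second shows that $m^3/27$ CSPs can survive pairwise dominance however ties are broken. On these instances Algorithm 1 keeps at most $2m^2$ and $8m^2$ CSPs, respectively.

# 5 A path-based model of polynomial size for the E-VRP-NL

For each ordered pair $(i,j)$ of distinct nodes of $I\cup\{0\}$, we create one arc from $i$ to $j$ for each signature $s$ returned by Algorithm 1. It has the duration function $L_s$, and its domain $\Omega_s$ is the closure of $C_s$, which is a rectangle cut by a half-plane. We also create a direct arc, with $c_s=t_{ij}$, $\alpha_s=\beta_s=0$ and $\Omega_s=\{(q,r)\in[0,Q]^2:r=q-e_{ij}\}$. We then intersect every domain with the conditions

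$$q\le Q-\min_{l\in F\cup\{0\}}e_{li},\qquad r\ge\min_{l\in F\cup\{0\}}e_{jl},\qquad q=Q\ \text{ if } i=0,\tag{5}$$

which hold on every feasible route, and we delete the arcs whose domain is empty. Let $\mathcal A$ be the set of remaining arcs, and let $\mathcal A^+(i)$ and $\mathcal A^-(i)$ be those leaving and entering $i$. Set $g_0=0$.

The binary variable $x_s$ selects arc $s$. The variables $y_s$ and $z_s$ are the SoCs at its two ends, $\tau_s$ is its starting time, and $\theta_s$ is its duration. The notation $(y_s,z_s)\in x_s\Omega_s$ stands for the inequalities of $\Omega_s$ with their constant terms multiplied by $x_s$. This is the standard device of disjunctive programming (Balas, 1998). Time and SoC are tracked on arcs, as in Froger et al. (2019).

$$[F^{Sig}]\qquad\text{minimize}\ \sum_{s\in\mathcal A}\theta_s\tag{6}$$

subject to

$$\sum_{s\in\mathcal A^-(i)}x_s=\sum_{s\in\mathcal A^+(i)}x_s=1\qquad i\in I\tag{7}$$

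$$\sum_{s\in\mathcal A^-(i)}z_s=\sum_{s\in\mathcal A^+(i)}y_s\qquad i\in I\tag{8}$$

$$\sum_{s\in\mathcal A^-(i)}(\tau_s+\theta_s)+g_i=\sum_{s\in\mathcal A^+(i)}\tau_s\qquad i\in I\tag{9}$$

$$\tau_s+\theta_s\le(T_{max}-g_j-t_{j0})x_s\qquad j\in I\cup\{0\},\ s\in\mathcal A^-(j)\tag{10}$$

$$(y_s,z_s)\in x_s\Omega_s,\quad \theta_s=c_sx_s-\alpha_sy_s+\beta_sz_s\qquad s\in\mathcal A\tag{11}$$

$$\tau_s=0\qquad s\in\mathcal A^+(0)\tag{12}$$

$$x_s\in\{0,1\},\quad\tau_s\ge0\qquad s\in\mathcal A.\tag{13}$$

Constraints (7) route one EV through each customer. Constraints (8) and (9) carry the SoC and the time from one arc to the next, and constraints (10) enforce the duration limit. Constraints (11) replace all charging variables by formula (4). Constraints (12) start the routes at time zero.

We compare this model with two models of Froger et al. (2019), whose constraint numbers we prefix with F. The path-based model $[F_{Arc}^{Path}]$ is F(51)–F(81). The model $[F_{Arc}^{CS\_rep}]$ is that of their Section 3.2, including the valid inequalities F(49), on the complete digraph. Let $Z^{Sig}$, $Z^{Path}$ and $Z^{Arc}$ be the values of the three linear relaxations.

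**Proposition 5.1.** *Assume that $g_i>0$ for all $i\in I$. Then $[F^{Sig}]$ has $O(|I|^2m^2K^2)$ variables and constraints, and its optimal value is that of the E-VRP-NL. Furthermore:*

1. *$Z^{Sig}\ge Z^{Path}$ if $[F_{Arc}^{Path}]$ is built on any complete sets that contain the direct CSPs;*
2. *$Z^{Sig}\ge Z^{Arc}$ if every CS has at least $2|I|\bar k$ copies;*
3. *the ratios $Z^{Sig}/Z^{Path}$ and $Z^{Sig}/Z^{Arc}$ can be arbitrarily large.*

*Proof.* See Appendix A. ☐

# 6 Conclusions

We have shown that $\Theta(m^2K^2)$ CS paths are sufficient, and in the worst case necessary, to preserve a fastest connection between two nodes for all initial and final SoCs. A rule that keeps one path per signature attains this order, while pairwise dominance does not. The same rule leads to an exact model of polynomial size in which the only binary variables select arcs.

Our comparison of the two rules concerns the worst case, and we have run no computational experiments. Froger et al. (2019) report about three paths per pair of nodes on their small instances, far below any of these bounds. It would be useful to test $[F^{Sig}]$ on those instances and to reduce the running time of Algorithm 1.

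# A Proofs

⋆ *Proof of Lemma 3.1.* Since $(q,r)\in R$, every plan charges somewhere. If a plan reaches $j$ with more than $r$, slightly reducing its last positive charge gives a faster plan. Optimal plans therefore end with exactly $r$.

Fix a plan $\pi_0$. The plans with at most as many visits as $\pi_0$ form a finite union of compact sets. Among them, choose a fastest plan $\pi$ with the fewest visits. Every charge of $\pi$ is positive, since otherwise the visit could be skipped, by the triangular inequality and because surplus energy is harmless. Successive CSs are distinct, since otherwise two visits could be merged.

Consider $l=1,\dots,k-1$ in turn, and suppose that $d_l$ is not a breakpoint and $a_{l+1}>0$. Vary $d_l$ while the other departure SoCs stay fixed. Its current value is interior to the interval on which the plan is feasible and $T_l$ is affine. On this interval the duration is $T_l(d_l)-T_{l+1}(d_l-e_{l,l+1})$ plus a constant. This concave function has an interior minimum, so it is constant. Move $d_l$ to the left end of the interval. No charge becomes zero, because the number of visits is least. Hence $d_l$ becomes a breakpoint or $a_{l+1}$ becomes zero.

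Each $l<k$ is now associated with a departure from a CS at a positive breakpoint, or with an arrival at a CS with an empty battery. There are at most $m(K+1)$ such events. None occurs twice, since the part of the plan between two occurrences could be deleted. Thus $k\le\bar k$.

It follows that $f$ is the minimum of the finitely many $f_p$ with at most $\bar k$ visits, and that optimal plans exist. When $\pi_0$ is minimal we may take $\pi=\pi_0$, which gives parts 2 and 3. Finally, the sublevel sets of each $f_p$ are projections of compact sets, so $f$ is lower semicontinuous. ☐

⋆ *Proof of Lemma 3.2.* By Lemma 3.1, all charges are positive and $d_k=r+e_{kj}$.

Let $l>1$ and $e_{il}\le q$. If $q-e_{il}\ge a_l$, driving straight to $u_l$ reaches it no later and with no less energy, which contradicts minimality. Otherwise the shortcut $(l,k)$ is a plan with fewer visits, so it is strictly slower. By (1), this gives (2).

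Let $l<k$ and $r+e_{lj}\le Q$. If $r+e_{lj}\le d_l$, driving from $u_l$ straight to $j$ contradicts minimality. Otherwise the shortcut $(1,l)$ is a plan with fewer visits, and (3) follows in the same way. ☐

⋆ *Proof of Proposition 3.1.* Let the RP be irreducible at $(q,r)$, and write $b_l^\pm$ for $b_{u_l}^\pm(\beta)$. The sets counted by $\mu$ and $\nu_\beta$ grow with the argument, so equal counts mean equal sets. For every $l$ we therefore have

$$e_{il}\le q\iff e_{il}\le q',\qquad b_l^\pm<r+e_{lj}\iff b_l^\pm<r'+e_{lj}.\tag{14}$$

Define the affine functions

$$A(z)=P_1(q)-\alpha(z-q),\qquad B(z)=S_k(r)+\beta(z-r).$$

Then $A(q')+B(r')=c-\alpha q'+\beta r'$. By concavity, $P_1\le A$ wherever $P_1$ is defined. By (14), both $r+e_{kj}$ and $r'+e_{kj}$ lie in $(b_k^-,b_k^+]$, so $S_k=B$ on the closed interval between $r$ and $r'$. Charging times are nonnegative, so the triangular inequality gives

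$$\sigma_l+T_l(a_l)\ \ge\ \sigma_h+T_h(d_h)+t_{hl}\qquad(h<l).\tag{15}$$

Put $q_h=e_{ih}+d_h$ for $h<k$ and $r_h=a_h-e_{hj}$ for $h>1$, and let

$$\overline q_l=\max_{h<l}q_h\quad(l>1),\qquad \underline r_l=\min_{h>l}r_h\quad(l<k).$$

Since $a_1<d_1$ and $a_k<d_k$, we have $\overline q_l\ge q_1>q$ and $\underline r_l\le r_k<r$.

**Claim 1.** *If $l>1$ and $\overline q_l<q'$, then $e_{il}\le\overline q_l$, and $P_l<A$ on $(\overline q_l,q']$.*

We use induction on $l$. Let $h<l$ be the smallest index with $q_h=\overline q_l$. Then $P_h(q_h)\le A(q_h)$. This is clear if $h=1$, and otherwise it follows from the induction hypothesis, as $\overline q_h<q_h<q'$. Next,

$$\overline q_l-e_{il}\ \ge\ d_{l-1}+e_{i,l-1}-e_{il}\ \ge\ d_{l-1}-e_{l-1,l}=a_l\ \ge\ 0.$$

Using this, (15) and $t_{il}\le t_{ih}+t_{hl}$, we obtain

$$P_l(\overline q_l)\le t_{il}-T_l(a_l)-\sigma_l\le t_{ih}-T_h(d_h)-\sigma_h=P_h(q_h)\le A(\overline q_l).$$

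Since $e_{il}\le q'$, (14) gives $e_{il}\le q$, and (2) gives $P_l(q)>A(q)$. The concave function $P_l-A$ is thus positive at $q$ and nonpositive at $\overline q_l>q$. It is therefore negative to the right of $\overline q_l$, which proves the claim.

**Claim 2.** *If $l<k$ and $r'<\underline r_l$, then $\underline r_l+e_{lj}\le Q$, and $S_l<B$ on $[r',\underline r_l)$.*

We use downward induction on $l$. Let $h>l$ be the largest index with $r_h=\underline r_l$. Then $S_h(r_h)\le B(r_h)$. If $h=k$, this holds because $r'<r_k<r$. Otherwise it follows from the induction hypothesis, as $r'<r_h<\underline r_h$. Next,

$$\underline r_l+e_{lj}\ \le\ a_{l+1}-e_{l+1,j}+e_{lj}\ \le\ a_{l+1}+e_{l,l+1}=d_l\ \le\ Q.$$

Using this, (15) and $t_{lj}\le t_{lh}+t_{hj}$, we obtain

$$S_l(\underline r_l)\le\sigma_l+T_l(d_l)+t_{lj}\le\sigma_h+T_h(a_h)+t_{hj}=S_h(r_h)\le B(\underline r_l).$$

Suppose that $r+e_{lj}\le b_l^+$. Then $S_l-B$ is defined and nonincreasing on $[\underline r_l,r]$, so $S_l(r)\le B(r)=S_k(r)$, contrary to (3). Hence $r+e_{lj}>b_l^+$, and (14) gives $r'+e_{lj}>b_l^+$. The function $S_l-B$ is then strictly increasing on $[r',\underline r_l]$ and nonpositive at $\underline r_l$, which proves the claim.

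We now choose a shortcut. Let $l'$ be the largest index in $\{2,\dots,k\}$ with $r_{l'}\le r'$, or $l'=1$ if there is none. Let $l$ be the smallest index in $\{1,\dots,l'-1\}$ with $q'\le q_l$, or $l=l'$ if there is none.

If $l>1$, then $\overline q_l<q'$, and Claim 1 gives $e_{il}\le q'$ and $P_l(q')<A(q')$. If $l=1$, then $e_{i1}\le q'$ by (14), and $P_1(q')\le A(q')$.

If $l'<k$, then $r'<\underline r_{l'}$, and Claim 2 gives $r'+e_{l'j}\le Q$ and $S_{l'}(r')<B(r')$. If $l'=k$, then $r'+e_{kj}\le b_k^+\le Q$ and $S_k(r')=B(r')$.

To see that the shortcut $(l,l')$ is a plan for $(q',r')$, it remains to check that its first and last charges are nonnegative.

- **Case 1:** $l<l'$. The two charges are $q_l-q'\ge0$ and $r'-r_{l'}\ge0$.
- **Case 2:** $l=l'$. The only charge is $r'-q'+e_{il}+e_{lj}\ge r'-q'+e_{ij}>0$.

By (1), the duration of this plan is at most $A(q')+B(r')$, and the inequality is strict unless $(l,l')=(1,k)$. In that case the plan lies on $p$. ☐

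⋆ *Proof of Theorem 3.1.* The number of CSPs is at most $m(2m-1)K^2+1\le2m^2K^2$. For given $\alpha$ and $\beta$, a point lies in at most one cell, so (4) has at most $K^2$ terms. By Proposition 3.1, $f\le L_s$ on $C_s$ for every $s\in\Sigma$. This settles (4) where $f=\infty$.

Let $(q,r)\in R$ with $f(q,r)<\infty$, and take a minimal plan as in part 3 of Lemma 3.1. If it has one visit, its RP is a candidate. Otherwise its hops form a walk in $H$. Replace this walk by the one found in Step 2 for the same first and last hops. The result is a plan that is no slower, hence optimal, and that has no more visits. It is therefore minimal, it has at most $\bar k$ visits, and its RP is a candidate.

By Lemma 3.2 this candidate is irreducible at $(q,r)$. Let $s$ be its signature and $c\ge c_s$ its intercept. Then

$$f(q,r)=c-\alpha_sq+\beta_sr\ \ge\ L_s(q,r)\ \ge\ f(q,r).$$

This proves (4). It also rules out the second alternative of Proposition 3.1 for the RP stored with $s$. Hence $f_{p_s}(q,r)=f(q,r)$, and the set is complete.

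It remains to bound the running time. There are $O(m^2K)$ hops, so Step 2 takes $O(m^6K^3)$ operations and produces $O(m^4K^2)$ candidates. Fix a candidate. For $k=1$ the condition $a_1<d_1$ holds throughout $R$. Apart from this condition and membership in $R$, each condition in Definitions 3.1 and 3.2 involves only $q$ or only $r$.

For fixed $(\alpha,\mu)$, the admissible values of $q$ form an interval $J$. Indeed, $P_1$ is affine on the relevant range, the indices $l$ in (2) are fixed, and each $P_l-P_1$ is concave. For fixed $(\beta,\nu)$, the admissible values of $r$ form an interval $J'$. Indeed, each $r+e_{lj}$ stays on one side of $b_l^+$, so $S_l-S_k$ is monotone when it is read as $+\infty$ for $r+e_{lj}>Q$. Each of these $O(mK)$ intervals is found with $O(\bar kK)=O(mK^2)$ operations.

The signature $(\alpha,\beta,\mu,\nu)$ occurs exactly when $J$ and $J'$ are nonempty and $\sup J'>\inf J-e_{ij}$. Its intercept is the sum of the constant values of $P_1(q)+\alpha q$ on $J$ and of $S_k(r)-\beta r$ on $J'$. Steps 3 and 4 thus take $O(m^2K^3)$ operations per candidate, and $O(m^6K^5)$ in total. ☐

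⋆ *Proof of Proposition 5.1.* The size bound follows from Theorem 3.1. Since $f$ is lower semicontinuous, $0\le f\le L_s$ on $\Omega_s$. Every $(q,r)\in\Omega_s$ has an optimal plan that ends with exactly $r$: the direct plan if $r=q-e_{ij}$, and any optimal plan otherwise.

*Exactness.* In an integer solution, (9) and $g_i>0$ exclude cycles that avoid the depot. Replacing each selected arc by such an optimal plan gives feasible routes whose total time is at most (6).

Conversely, take a feasible route with SoC $q_i$ at each non-CS node $i$. Starting from $q'_0=Q$, define $q'_j=\max\{q_j,q'_i-e_{ij}\}$ along its successive legs $(i,j)$. Then $f(q'_i,q'_j)$ is at most the duration of the original leg, because either the direct CSP is feasible, or $q'_j=q_j$ and $q'_i\ge q_i$. The values $q'$ are thus the SoCs of a feasible route that is no slower, and they satisfy (5). By (4) and the definition of the direct arc, $(q'_i,q'_j)$ lies in the domain of an arc $s$ with $L_s(q'_i,q'_j)=f(q'_i,q'_j)$. These arcs give a solution of the model.

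*Relaxations.* Take a feasible point of the relaxation of $[F^{Sig}]$. For each $s$ with $x_s>0$, choose an optimal plan as above for $(y_s,z_s)/x_s$. Replace $\theta_s$ by $x_s$ times the duration of this plan, which does not increase $\theta_s$.

By (9), $\tau$ is a flow towards the depot in which customer $i$ supplies $g_i+\sum_{s\in\mathcal A^-(i)}\theta_s$. The new supplies are nonnegative and no larger than the old ones. Decomposing $\tau$ into paths and cycles and scaling down the paths restores (9) without increasing any $\tau_s$. Constraints (10) and (12) remain valid.

View each plan as a leg of weight $x_s$ that starts at time $\tau_s/x_s$. The weighted legs satisfy the balance equations (7)–(9). Each leg satisfies (5), is energy-feasible, and ends no later than $T_{max}-g_j-t_{j0}$. Their weighted total duration is at most the original value of (6).

For part 1, choose the plans on CSPs of the given complete sets. Give each variable of $[F_{Arc}^{Path}]$ the weighted sum of the values it takes on the legs. The balance equations F(52)–F(54) and F(60) follow from (7)–(9). The other constraints among F(55)–F(76) are homogeneous and linear, and each involves a single CSP. They hold for each leg, and hence for the sum. The relaxed binary variables are at most 1 by (7).

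For part 2, choose minimal plans, and assign each visit independently to a uniformly random copy of its CS. Give each variable of $[F_{Arc}^{CS\_rep}]$ the expectation of the weighted sum. The legs have total weight at most $2|I|$ and at most $\bar k$ visits each. Every copy therefore carries a flow of at most 1, which is F(3). The symmetry-breaking constraints F(31) and F(47) hold with equality. The balance equations F(2), F(4), F(39) and F(43) at non-CS nodes follow from (7)–(9). All other constraints are homogeneous and hold leg by leg. In particular, F(42) and F(49) follow from (5), and F(45) and F(46) follow from (10) and the triangular inequality. The constant $\Delta_j^{min}$ in F(46) is zero here, because each CS has at least two copies at distance zero.

For part 3, take one customer and one CS $u$ at the same location. Let the trip to or from the depot take time $\varepsilon$ and energy 3. Let $Q=4$, let $T_{max}$ be large, and let $T_u$, with $T_u(0)=0$, have unit time 1 on $[0,3]$ and 9 on $[3,4]$. Every plan lasts at least $\varepsilon+r-q+3$, so $\theta_s\ge(\varepsilon+3)x_s+z_s-y_s$ on every arc. Summing over the arcs gives $Z^{Sig}\ge2\varepsilon+2$.

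In the other two relaxations, follow the route $(0,1,u,0)$ and charge from 1 to 3. The arrival SoC may be written as the combination $\frac34\cdot0+\frac14\cdot4$ of two nonadjacent breakpoints. The scaled start time is then $\frac14T_u(4)=3=T_u(3)$, so no charging time is counted. Hence $Z^{Path}=Z^{Arc}=2\varepsilon$ is attained by this point as an upper bound on both values, and $\varepsilon>0$ is arbitrary. ☐

# B Examples requiring a large number of paths

## B.1 Linear charging functions on a tree

We prove part 1 of Theorem 4.1. Let $\Delta=K^2$ and $Q=4n\Delta$. The network is a highway from $i$ to $j$ with side roads, and $t=e$ is the distance. Its left half contains the following CSs.

- *Fast CSs* $w_1,\dots,w_n$ have unit time 1. CS $w_l$ lies at the end of a side road of length $(n-l)\Delta/4$, placed so that its distance from $i$ is $D_l=(n+l)\Delta$. In particular, $w_n$ is on the highway.
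- *Slow CSs* $v_1,\dots,v_{K-1}$ have unit times $1+\gamma_h$, where $\gamma_h=2(K-h)$. CS $v_h$ lies at the end of its own side road, which starts at $i$ and has length $\delta_h/2$, where $\delta_h=h^2/(2+\gamma_h)$.

The right half is the mirror image of the left half, and $j$ is the image of $i$. The image $w'_n$ of $w_n$ is at distance $Q$ from $w_n$.

Distances within a half are at most $Q$. The only way to pass from left to right is to leave $w_n$ full and reach $w'_n$ empty. An optimal plan does so once, so it consists of an optimal left part and an optimal right part. Since charging is linear, reversing the direction and replacing each SoC $z$ by $Q-z$ turns a right part that ends with SoC $r$ into a left part of the same duration that starts with SoC $Q-r$. It thus suffices to find $nK$ values of $q$ that force pairwise different sets of CSs in the left part.

Consider a left part of length $D_n+X$ that charges $E_h$ at $v_h$. It charges $Q-q+D_n+X$ in total, so its duration is $Q-q+2D_n$ plus the *excess* $2X+\sum_h\gamma_hE_h$. Let $w_l$ be its first fast CS, reached after a distance $D_l+\delta$. Then $X\ge(n-l)\Delta/2+\delta$, and at least $D_l+\delta-q$ units are charged before $w_l$. Let $\gamma$ be the smallest $\gamma_h$ among the slow CSs visited before $w_l$. The excess is at least

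$$(n-l)\Delta+2\delta+\gamma\max\{0,D_l+\delta-q\},\tag{16}$$

where the last term is absent if there is no such CS. Equality requires that no CS other than $w_l$ and $w_n$ be visited from then on. If $v_h$ is visited before $w_l$, then $\delta\ge\delta_h$, with equality only if no other slow CS is visited before $w_l$.

Suppose that $q\ge\Delta$, so that every slow CS is reachable. The least excess for a given $l$ is then $(n-l)\Delta+\psi(D_l-q)$, where

$$\psi(z)=0\quad(z\le0),\qquad \psi(z)=\min_{1\le h'<K}\{h'^2+2(K-h')z\}\quad(z>0).$$

An empty minimum is $\infty$. The value is attained by driving straight to $w_l$, or by charging at one slow CS just enough to reach $w_l$.

Take $q=D_\lambda-h$ with $1\le\lambda\le n$ and $0\le h<K$. We have

$$h'^2+2(K-h')h=(h'-h)^2+2Kh-h^2.$$

Hence $\psi(h)=2Kh-h^2<\Delta$, and for $h\ge1$ the only minimizer is $h'=h$. Compare now the choices of $l$ with $l=\lambda$. A choice $l<\lambda$ adds at least $\Delta$ to the term $(n-l)\Delta$ and saves less than $\Delta$ in $\psi$. A choice $l>\lambda$ saves $(l-\lambda)\Delta$ and adds at least $2(l-\lambda)\Delta$ to $\psi$.

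Every optimal left part therefore visits exactly $w_\lambda$, $w_n$ and, if $h\ge1$, $v_h$. These $nK$ sets are distinct. Choosing $q$ and $r$ independently forces $n^2K^2$ different CSPs. ☐

## B.2 Nonlinear charging functions with many rates

We prove part 2 of Theorem 4.1. Let $Q=(n+1)K$ and $M=2KQ+1$. There are $n$ left sites and $n$ right sites. Each site holds an *odd* CS and an *even* CS, and moving between the two takes time $1/K$ and no energy.

Driving from $i$ to a CS of left site $l$, or from a CS of right site $l$ to $j$, takes energy $lK$ and time $(n+1-l)M$. Every other arc is *long*, with energy $Q$ and time $(n+1)M$. Long arcs have the largest values, and of two consecutive arcs that are not long, one stays within a site. The triangular inequality follows.

Call $[h-1,h]$ the $h$-th *band* of a left site, and $[Q-K+h-1,Q-K+h]$ the $h$-th band of a right site, for $1\le h<K$. On the $h$-th band, the CS with the parity of $h$ has unit time $h$ and the other has unit time $h+1$. Both CSs have unit time 1 below the bands and $K$ above them. This defines four convex functions with unit times $1,\dots,K$.

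For $1\le\lambda,\lambda'\le n$ and $1\le h,h'<K$, take

$$q=\lambda K+h-1,\qquad r=Q-K+h'-\lambda'K.$$

Since $q<Q$ and $r>0$, every plan starts at a left site $l\le\lambda$, uses a long arc, and ends at a right site $l'\le\lambda'$. There is a plan that visits one CS at each of the sites $\lambda$ and $\lambda'$ and charges for at most $2KQ<M$ time units. An optimal plan therefore uses these two sites and one long arc. It charges from $h-1$ to $Q$ at the first site, and from $0$ to $Q-K+h'$ at the second.

At the first site the plan crosses $K-h$ bands, on which the faster CS alternates. Always using the faster CS takes $K-h-1$ moves, whose total time is less than 1. With fewer moves, some band is charged entirely at the slower CS, which loses one time unit. More moves only add time. An optimal plan thus makes exactly $K-h-1$ moves at the first site and, likewise, exactly $h'-1$ at the second. Its CSP determines $(\lambda,h,\lambda',h')$, so $n^2(K-1)^2$ CSPs are needed. ☐

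# C Examples showing the limits of pairwise dominance

For part 1 of Proposition 4.1, place $i$ at $0$, the CSs at $1,\dots,m$, and $j$ at $m+1$ on a line. Let $t=e$ be the distance, let $Q=m$, let all unit times be 1, and take $q=1$. For each subset of $\{2,\dots,m-1\}$, consider the RP that visits CS $1$, this subset in increasing order, and CS $m$, and that reaches each of them empty. Its profile is $2m+1+r$ for $0\le r\le Q-1$. Every plan drives at least $m+1$, charges at least $m+r$, and reaches $j$ with at most $Q-1$. None of these $2^{m-2}$ RPs is therefore dominated.

For part 2, take the instance of Appendix B.1 with $K=1$, so that $\Delta=1$, and let $w'_l$ be the image of $w_l$. Add to the right half $n$ slow CSs $v_1,\dots,v_n$ with unit time 3. Let $\varepsilon=1/(10n)$. CS $v_h$ lies at the end of a side road of length $\delta_h/2=(n+1-h)\varepsilon$, which leaves the highway at distance $2h\varepsilon$ from $j$. Then $e_{v_hj}=(n+1+h)\varepsilon$ increases with $h$, while $\delta_h\le1/5$ decreases with $h$.

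For $\lambda,\lambda',h\in\{1,\dots,n\}$, take $q=D_\lambda$ and consider the RP through $w_\lambda,w_n,w'_n,w'_{\lambda'},v_h$, with repeated CSs merged. It leaves $w_n$ and $w'_{\lambda'}$ full, and leaves any other fast CS with just enough energy to reach the next one. Its profile is finite at $Q-e_{v_hj}$. An RP with a nowhere larger profile must therefore have its last CS among $v_1,\dots,v_h$.

Consider the fastest plans for $(q,Q-D_{\lambda'})$ with such a last CS. They split into two parts as in Appendix B.1, and their left part visits exactly $w_\lambda$ and $w_n$. Their reversed right part starts with SoC $D_{\lambda'}$ and satisfies (16) with $\gamma=2$. Here $\delta\ge\delta_h$, with equality only if $v_h$ is the only slow CS visited before the first fast CS $w'_l$. The excess is therefore at least

$$\begin{cases}n-\lambda'+1&\text{if } l<\lambda',\\ n-\lambda'+4\delta+(l-\lambda')&\text{if } l\ge\lambda'.\end{cases}$$

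Our RP attains the excess $n-\lambda'+4\delta_h$, and $4\delta_h<1$. It thus gives a fastest such plan, and every plan that matches it visits exactly $w'_n$, $w'_{\lambda'}$ and $v_h$ in the right half. Hence every RP with a nowhere larger profile visits the same CSs as ours. The $n^3$ choices of $(\lambda,\lambda',h)$ give pairwise different sets of CSs. ☐
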